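\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,microtype}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}
\usepackage[capitalise,noabbrev,nameinlink]{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\K}{\mathcal K}
\newcommand{\Hc}{\mathcal H}
\newcommand{\Lc}{\mathcal L}
\newcommand{\Cc}{\mathcal C}
\newcommand{\one}{\mathbf 1}
\newcommand{\VC}{\operatorname{VC}}
\newcommand{\LD}{\operatorname{Ldim}}
\newcommand{\dom}{\operatorname{dom}}

\title{Sample Compression with the Optimal Number of Examples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

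\begin{abstract}
Suppose that $\Hc\subseteq\{-1,+1\}^{\X}$ has VC dimension $d\ge1$ and finite
Littlestone dimension $\ell$. We give a sample compression scheme for $\Hc$
that reduces a sample of any length, on any domain, to at most
\[
 d\ \text{ unlabeled examples}
 \qquad\text{and}\qquad
 \bigl\lceil 3(\ell+1)\log_2(2\ell+2)\bigr\rceil\ \text{ bits}.
\]
In general, no fixed number of bits makes $d-1$ examples sufficient. Thus
every online learnable class attains the number of examples conjectured by
Floyd and Warmuth [\emph{Machine Learning}, 1995], with the best possible
constant. For an arbitrary class of VC dimension $d$, we show that $d$
examples still determine a finite list containing a hypothesis consistent
with the whole sample. The full sample compression conjecture, in which the
number of bits must also be $O(d)$, remains open.
\end{abstract}

\section{Introduction}

The VC dimension measures how many random examples are needed to learn a
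class. Since the work of Littlestone and Warmuth \cite{LW86}, it has been
asked whether it also measures how many examples must be \emph{kept} in order
to remember a sample. The first question is now understood up to universal
constants, by Hanneke \cite{Hanneke16} in the realizable case and by
Mathiasen, Qian, and Zhivotovskiy \cite{MQZ26} at every value of the optimal
risk. This paper concerns the second.

Fix a class $\Hc\subseteq\{-1,+1\}^{\X}$ with $\VC(\Hc)=d\ge1$, and write
$\ell=\LD(\Hc)$ for its Littlestone dimension. Then $d\le\ell$, and $\ell$ is
finite exactly when $\Hc$ is online learnable \cite{Littlestone88}. A
\emph{compression scheme with $k$ examples and $b$ bits} is a map $R$ that
takes a set of at most $k$ labeled examples and a string of $b$ bits and
returns a function $\X\to\{-1,+1\}$. It must have the following property:
every finite sample $s$ realizable by $\Hc$ has a subsample $t$ with
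$|t|\le k$ such that $R(t,\sigma)$ is consistent with $s$ for some string
$\sigma$. The scheme is \emph{unlabeled} if $R$ ignores the labels in $t$.
Its \emph{total size} is $k+b$. The sample compression conjecture
\cite{FW95,Warmuth03} asserts that total size $O(d)$ is always possible.

The two resources are of different kinds. A bounded number of bits offers a
bounded number of choices, whereas one example can be any point of an
infinite domain. In particular, bits cannot replace the first $d$ examples.
The class of functions on $\mathbb N$ with at most $d$ positive values has
$\VC=\LD=d$. It realizes at least $\binom nd$ samples with domain
$\{1,\ldots,n\}$, and these samples have only $O(n^k2^b)$ possible
compressions. Letting $n$ grow gives the standard lower bound
\begin{equation}\label{eq:lower}
 k\ge d\qquad\text{for every fixed }b.
\end{equation}

The bound \eqref{eq:lower} is attained by maximum and extremal classes
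\cite{FW95,MW16}. The general upper bounds are much larger. Moran and
Yehudayoff \cite{MY16} obtained total size $2^{O(d)}$. Cai et al.\
\cite{Cai26} recently reduced this to $O(d^2\log^2d)$ examples and
$O(d\log^2d)$ bits, and later preprints remove the logarithms from the total
size; see the account in \cite{ZRL26}. For a finite class of $N$ hypotheses,
Zhou, Rong, and Lin \cite[Corollary~4]{ZRL26} construct a scheme with no bits
and
\begin{equation}\label{eq:zrl}
 O\left(d+d\max\left\{0,\ \log\frac{\log(2N)}{d}\right\}\right)
\end{equation}
examples.

For online learnable classes, Johnson and Laskowski \cite{JL10} proved that
boundedly many examples and bits suffice. Chase and Freitag \cite{CF20}
answered their question about the number of examples by giving a scheme with
$\ell$ examples and $\ell+1$ reconstruction functions. The recent preprint
\cite{StableLD26} obtains $O(d\log^2(2+\ell/d))$ examples with a stable
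scheme. However, the ratio $\ell/d$ can be arbitrarily large. To our
knowledge, no bound of order $d$ on the number of examples was known for
online learnable classes, even if the number of bits may depend on the class
in any way.

Our main result attains \eqref{eq:lower} exactly.

\begin{theorem}[Compression to $d$ examples]\label{thm:main}
Let $\Hc\subseteq\{-1,+1\}^{\X}$ have VC dimension $d\ge1$ and Littlestone
dimension $\ell<\infty$. To every $A\subseteq\X$ with $|A|\le d$ one can
assign a list $\Lc(A)\subseteq\{-1,+1\}^{\X}$ with
\begin{equation}\label{eq:list-size}
 |\Lc(A)|\le(2\ell+2)^{3\ell+3}
 \qquad\text{and}\qquad
 \VC(\Lc(A))\le d,
\end{equation}
such that for every finite $P\subseteq\X$ and every $h\in\Hc$,
\begin{equation}\label{eq:cover}
 \text{there are $A\subseteq P$ with $|A|\le d$ and $g\in\Lc(A)$ such that
 $g|_P=h|_P$.}
\end{equation}
In particular, $\Hc$ has an unlabeled compression scheme with $d$ examples
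and $\lceil3(\ell+1)\log_2(2\ell+2)\rceil$ bits.
\end{theorem}

Taking $h$ to be an empirical risk minimizer shows that the same scheme works
in the agnostic setting: on an arbitrarily labeled sample, it reconstructs a
function whose empirical error equals that of the best member of $\Hc$. The
proof also applies to any finite set of $q$ labels. In that case $d$ is the
dimension of Daniely and Shalev-Shwartz \cite{DS14}, and the lists have size
at most $(q(\ell+1))^{3\ell+3}$.

\Cref{thm:main} says that $d$ examples reduce an online learnable class to a
finite class of no larger VC dimension, whose size depends on neither the
domain nor the sample. Every bound for finite classes therefore transfers.
From \eqref{eq:zrl} we obtain the following.

\begin{corollary}\label{cor:total}
Every binary class with VC dimension $d\ge1$ and Littlestone dimension
$\ell<\infty$ has a compression scheme of total size $O(d\log(2\ell))$.
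\end{corollary}

The Littlestone dimension is needed only to bound the lengths of the lists.
Their existence holds for all VC classes.

\begin{theorem}[Finite lists for every VC class]\label{thm:general}
Let $\Hc\subseteq\{-1,+1\}^{\X}$ have VC dimension $d<\infty$, where $\X$ has
any cardinality. To every $A\subseteq\X$ with $|A|\le d$ one can assign a
finite list $\Lc(A)$ such that \eqref{eq:cover} holds for every finite
$P\subseteq\X$ and every $h\in\Hc$.
\end{theorem}

These results fall short of the full conjecture. The number of bits in
\Cref{thm:main} grows with $\ell$. \Cref{thm:general} gives no uniform bound
on the lists, so it has content only on uncountable domains. We make no claim
about computational efficiency.

The schemes of \cite{MY16,Cai26} reconstruct a majority vote of approximately
correct hypotheses. Our argument is instead linear algebraic. The indicator
of the set of hypotheses consistent with a sample is a linear combination of
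functions that each involve at most $d$ sample points. This fact is
classical. The new step is \Cref{lem:basis}, which enlarges $\Hc$ without
changing its VC dimension and constructs a triangular basis, indexed by the
enlarged class, in which every function of $d$ points is sparse. The leading
basis element of the indicator is indexed by a consistent hypothesis. It
must occur in the expansion of one of the summands, so the $d$ points of that
summand and a short index identify it.

\section{A sparse triangular basis}\label{sec:basis}

This section constructs the basis, and \Cref{sec:schemes} turns it into a
compression scheme. We work with a finite label set $\Y$ of size $q\ge2$,
since this requires no additional argument.

A \emph{partial labeling} is a function from a subset of $\X$ to $\Y$, which
we identify with its graph. Thus $s\subseteq s'$ means that $s'$ extends
$s$. A \emph{sample} is a finite partial labeling. For
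$\F\subseteq\Y^{\X}$, let $\F_s=\{f\in\F:s\subseteq f\}$, and let
\[
 I_s(f)=\one\{s\subseteq f\}.
\]
The Littlestone dimension is defined recursively. We have
$\LD(\varnothing)=-1$, every nonempty class has $\LD\ge0$, and for $r\ge0$ we
have $\LD(\F)\ge r+1$ if there are $x\in\X$ and labels $y\ne y'$ such that
both $\F_{\{(x,y)\}}$ and $\F_{\{(x,y')\}}$ have $\LD\ge r$.

\begin{lemma}[Sparse triangular basis]\label{lem:basis}
Let $\Hc\subseteq\Y^{\X}$ have $\LD(\Hc)=\ell<\infty$, let $d$ be an integer
with $1\le d\le\ell$, and put $M=2(q-1)(\ell+1)^3$. There are a class
$\G\supseteq\Hc$, a map $\rho:\G\to\{0,\ldots,\ell\}$, and samples
$b(g)\subseteq g$ for $g\in\G$, with the following properties.
\begin{enumerate}
\item[(i)] $\G|_A=\Hc|_A$ for every $A\subseteq\X$ with $|A|\le d+1$.
\item[(ii)] If $g,g'\in\G$ are distinct and $b(g)\subseteq g'$, then
$\rho(g')<\rho(g)$.
\item[(iii)] For every sample $s$ with $|s|\le d$, the function $I_s$ on $\G$
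is a linear combination of at most $M^{\ell+1}$ of the functions $I_{b(g)}$,
$g\in\G$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first define $\rho$ on all partial labelings. For $0\le r\le\ell$, let
\[
 n_r=d+1+\ell-r,\qquad\text{so that}\qquad d+1\le n_r\le2\ell+1.
\]
A partial labeling $s$ \emph{passes level $r$} if
\[
 \LD(\Hc_t)\ge r\qquad\text{for every }t\subseteq s\text{ with }|t|\le n_r.
\]
Its \emph{rank} $\rho(s)$ is the largest level that it passes, and
$\rho(s)=-1$ if it passes none. We do not assume that passing a level implies
passing the lower levels. The rank has three properties.

First, a restriction of $s'$ passes every level that $s'$ passes. Hence
\begin{equation}\label{eq:monotone}
 s\subseteq s'\quad\text{implies}\quad\rho(s')\le\rho(s).
\end{equation}

Second, the rank of a total function $g\in\Y^{\X}$ is attained by a small
sample. For each level $r$ with $\rho(g)<r\le\ell$, choose $t_r\subseteq g$
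with $|t_r|\le n_r$ and $\LD(\Hc_{t_r})<r$. Let $b(g)$ be the union of these
samples. It passes no level above $\rho(g)$, so \eqref{eq:monotone} gives
\begin{equation}\label{eq:certificate}
 \rho(b(g))=\rho(g),\qquad |b(g)|\le\beta,
 \qquad\text{where }\beta=(\ell+1)(2\ell+1).
\end{equation}
We fix one such $b(g)$ for every $g\in\Y^{\X}$, including those of rank $-1$.

Third, for every sample $s$ with $\rho(s)\ge0$ there is a total function
$g_s\supseteq s$ such that, for every partial labeling $s'$,
\begin{equation}\label{eq:drop}
 s\subseteq s'\ \text{ and }\ s'\not\subseteq g_s
 \quad\text{imply}\quad\rho(s')<\rho(s).
\end{equation}
To prove this, let $r=\rho(s)$. There is $w\subseteq s$ with $|w|\le n_r-1$
and $\LD(\Hc_w)\le r$. Indeed, if $r=\ell$ we take $w=\varnothing$, and
otherwise $s$ fails level $r+1$, where $n_{r+1}=n_r-1$. Fix
$x\notin\dom s$. If $s\cup\{(x,y)\}$ has rank $r$, then it passes level $r$,
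and therefore
\[
 \LD\bigl(\Hc_{w\cup\{(x,y)\}}\bigr)\ge r.
\]
Two such labels $y$ would give $\LD(\Hc_w)\ge r+1$, so there is at most one.
Let $g_s(x)$ be this label if it exists, and an arbitrary label otherwise.
Now \eqref{eq:drop} follows from \eqref{eq:monotone}.

Define
\[
 \G=\{g\in\Y^{\X}:\rho(g)\ge0\}.
\]
Every member of $\Hc$ passes level $0$, so $\Hc\subseteq\G$. Every $g\in\G$
passes some level $r\ge0$. Since $n_r\ge d+1$, each restriction of $g$ to at
most $d+1$ points is realized by $\Hc$. This proves (i).

Let $g\in\G$. By \eqref{eq:certificate}, $g$ extends $b(g)$ and has the same
rank, so \eqref{eq:drop} forces $g=g_{b(g)}$. Consequently, for every partial
labeling $s'$,
\begin{equation}\label{eq:isolate}
 b(g)\subseteq s'\ \text{ and }\ s'\not\subseteq g
 \quad\text{imply}\quad\rho(s')<\rho(g).
\end{equation}
Taking $s'=g'$ proves (ii).

We turn to (iii). From now on, all indicators are functions on $\G$. Suppose
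that two samples $s$ and $t$ agree on their common domain, and write
$t\setminus s=\{(x_1,y_1),\ldots,(x_j,y_j)\}$. An extension of $s$ either
extends $t$ or has a first disagreement with this sequence. Thus
\begin{equation}\label{eq:split}
 I_s=I_{s\cup t}+\sum_{s'\in D(s,t)}I_{s'},
\end{equation}
where
\[
 D(s,t)=\bigl\{s\cup\{(x_1,y_1),\ldots,(x_{i-1},y_{i-1}),(x_i,y)\}:
 1\le i\le j,\ y\ne y_i\bigr\}.
\]
The set $D(s,t)$ has $(q-1)|t\setminus s|$ members. Each of them extends $s$,
disagrees with $t$, and has size at most $|s\cup t|$.

Put $m=d+(\ell+1)\beta$. Since $d\le\ell$, we have $m+1\le2(\ell+1)^3$, and
hence $(q-1)m+1\le M$. We prove the following statement by induction on
$r=-1,0,\ldots,\ell$.
\begin{quote}
If $\rho(s)\le r$ and $|s|\le m-(r+1)\beta$, then $I_s$ is a linear
combination of at most $M^{r+1}$ of the functions $I_{b(g)}$, $g\in\G$.
\end{quote}
The case $r=\ell$ is (iii). If $r=-1$, then \eqref{eq:monotone} shows that no
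member of $\G$ extends $s$, so $I_s=0$.

Let $r\ge0$. We may assume that $\rho(s)=r$, since otherwise the induction
hypothesis applies directly. Set $g=g_s$ and $t=b(g)$. Both $s$ and $t$ are
restrictions of $g$, and
\begin{equation}\label{eq:size}
 |s\cup t|\le m-r\beta\le m.
\end{equation}
Every member of $D(s,t)$ extends $s$ and disagrees with $g_s$, so it has rank
less than $r$ by \eqref{eq:drop}. By \eqref{eq:monotone}, $\rho(g)\le r$.
We distinguish two cases.

If $\rho(g)<r$, then $\rho(s\cup t)\le\rho(t)=\rho(g)<r$. Every sample on
the right side of \eqref{eq:split} then has rank less than $r$.

If $\rho(g)=r$, then $g\in\G$. We apply \eqref{eq:split} a second time with
$s$ and $t$ exchanged, and subtract the two identities to obtain
\begin{equation}\label{eq:exchange}
 I_s=I_{b(g)}+\sum_{s'\in D(s,t)}I_{s'}-\sum_{s'\in D(t,s)}I_{s'}.
\end{equation}
Every member of $D(t,s)$ extends $b(g)$ and disagrees with $g$, so it has
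rank less than $r$ by \eqref{eq:isolate}.

In both cases we have written $I_s$ as a signed sum of at most
\[
 1+(q-1)\bigl(|t\setminus s|+|s\setminus t|\bigr)\le1+(q-1)m\le M
\]
terms. Each term is either $I_{b(g)}$ with $g\in\G$, or the indicator of a
sample of rank at most $r-1$ and, by \eqref{eq:size}, size at most
$m-r\beta$. The induction hypothesis expands each term using at most $M^r$
functions. The total is at most $M^{r+1}$.
\end{proof}

\begin{remark}[Why the class is enlarged]
Let $\X$ be the set of lines of an infinite projective plane. Let each point
define the hypothesis that is positive on the lines through it. Then
$d=\ell=2$. The class $\G$ also contains the function that is negative
everywhere, which has rank $2$, and for each line the function that is
positive only on that line, which has rank $1$. These play the role of the
generic points of the plane and of its lines. The original hypotheses have
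rank $0$, and their functions $I_{b(g)}$ are indicators of single points. A
line is not a finite combination of these, so the added functions are needed
for (iii). In general, \eqref{eq:exchange} imitates the decomposition of a
constructible function into indicators of irreducible varieties, with $\rho$
in place of dimension.
\end{remark}

\begin{remark}
The ingredients of the rank have the following precedents.
\begin{itemize}
\item Property \eqref{eq:drop} holds for $s\mapsto\LD(\Hc_s)$, and is the
basis of Littlestone's optimal online learner \cite{Littlestone88} and of the
scheme of Chase and Freitag \cite{CF20}. In such schemes each decrease of the
dimension is paid for with an example. In \eqref{eq:exchange}, the points
that decrease the rank come from $s$ or from the fixed samples $b(g)$. They
are known to the reconstructor, so each decrease costs only $O(\log(q\ell))$
bits.

\item Testing whether the Littlestone dimension survives every short
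restriction is the irreducibility method of Ghazi, Golowich, Kumar, and
Manurangsi \cite{GGKM21}, refined by Lyu \cite{Lyu25}. They use it for
private learning. Here it supplies the bound \eqref{eq:certificate}.

\item Property (ii) says that $b(g)$ isolates $g$ among the functions of rank
at least $\rho(g)$. It is a uniform version of isolation by
Cantor--Bendixson rank, which is familiar from stability theory.
\end{itemize}
\end{remark}

\section{From bases to compression schemes}\label{sec:schemes}

Following Daniely and Shalev-Shwartz \cite{DS14}, we say that
$\F\subseteq\Y^{\X}$ \emph{DS-shatters} a finite set $A$ if there is a
nonempty $C\subseteq\F|_A$ such that, for all $v\in C$ and $x\in A$, some
member of $C$ differs from $v$ exactly at $x$. Subsets of a DS-shattered set
are DS-shattered. The \emph{DS dimension} is the largest size of such a set.
Fixing one coordinate of $C$ at any of its values preserves the defining
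property on the other coordinates, so the DS dimension is at most the
Littlestone dimension. When $q=2$, the set $C$ must be the whole cube, and
the DS dimension is the VC dimension.

\subsection{Functions of few coordinates}

The next lemma is the only place where we use the DS dimension in the proof
of \Cref{thm:main}. Its binary case is the algebraic form of the Sauer lemma
\cite{FP83,Smolensky97}. For the multiclass case and its recent use in
bounding the density of one-inclusion graphs, see \cite{HMMS26,Pabbaraju26}.
We include the short proof.

\begin{lemma}\label{lem:span}
Let $\G\subseteq\Y^{\X}$ have DS dimension at most $d$, and let
$P\subseteq\X$ be finite. Every real function on $\G|_P$ is a linear
combination of the functions $I_t$ with $\dom t\subseteq P$ and $|t|\le d$.
\end{lemma}

\begin{proof}
Otherwise there is a nonzero $\mu:\G|_P\to\mathbb R$ orthogonal to all these
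functions. For $A\subseteq P$ and $v\in\Y^A$, define the marginal
\[
 \mu_A(v)=\sum_{f\in\G|_P:\ f|_A=v}\mu(f).
\]
Then $\mu_A=0$ whenever $|A|\le d$, while $\mu_P\ne0$. Choose $A$ minimal
under inclusion with $\mu_A\ne0$. Then $|A|>d$. Let $C\subseteq\G|_A$ be the
support of $\mu_A$. For $v\in C$ and $x\in A$, the values of $\mu_A$ on the
labelings that agree with $v$ outside $x$ sum to zero, because
$\mu_{A\setminus\{x\}}=0$. So one of these labelings other than $v$ lies in
$C$. Hence $A$ is DS-shattered, which is a contradiction.
\end{proof}

\subsection{Lists from witnesses}

Let $(u_i)_{i\in J}$ be real functions on a class $\G$, and let
$W_i\subseteq\G$, $i\in J$, be finite sets. We call $(u_i,W_i)_{i\in J}$ a
\emph{witnessed family} if, for every nonempty finite $F\subseteq J$ and all
nonzero coefficients $(c_i)_{i\in F}$,
\begin{equation}\label{eq:witness}
 \sum_{i\in F}c_iu_i(g)\ne0
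 \qquad\text{for some }g\in\bigcup_{i\in F}W_i.
\end{equation}

\begin{lemma}\label{lem:lists}
Let $\G\subseteq\Y^{\X}$ have DS dimension at most $d$, and let
$(u_i,W_i)_{i\in J}$ be a witnessed family on $\G$. For each sample $t$ with
$|t|\le d$, suppose that $J(t)\subseteq J$ is a finite set such that $I_t$
lies in the span of $\{u_i:i\in J(t)\}$ as a function on $\G$. For
$|A|\le d$, define
\begin{equation}\label{eq:lists}
 \Lc(A)=\bigcup_{t\in\Y^A}\ \bigcup_{i\in J(t)}W_i.
\end{equation}
Then \eqref{eq:cover} holds for every finite $P\subseteq\X$ and every
$h\in\G$.
\end{lemma}

\begin{proof}
Let $s=h|_P$. By \Cref{lem:span}, there are coefficients $\alpha_t$ such
that, on $\G$,
\[
 I_s=\sum_{t:\ \dom t\subseteq P,\ |t|\le d}\alpha_tI_t.
\]
Expand each $I_t$ using the indices in $J(t)$, collect terms, and discard
those with coefficient zero. This gives
\[
 I_s=\sum_{i\in F}c_iu_i,
\]
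where all $c_i$ are nonzero and every $i\in F$ belongs to $J(t)$ for some
sample $t$ with $\dom t\subseteq P$ and $|t|\le d$. The set $F$ is nonempty
because $I_s(h)=1$. By \eqref{eq:witness}, there are $i\in F$ and $g\in W_i$
with $I_s(g)\ne0$, that is, $g|_P=h|_P$. Choose $t$ as above with
$i\in J(t)$. Then $g\in\Lc(\dom t)$.
\end{proof}

The coefficients $\alpha_t$ depend on the entire sample, but only the
compressor uses them. The sets $J(t)$, and hence the lists, are fixed before
any sample is seen.

\subsection{Arbitrary VC classes}

When the Littlestone dimension is infinite, we replace single witnesses by
sets of up to $2^d$ functions. The filtration below is the one used to prove
N\"obeling's theorem on integer valued functions \cite{Nobeling68}. The
witnesses correspond to the order shattered sets of Anstee, R\'onyai, and
Sali \cite{ARS02}.

Give $\{-1,+1\}^{\X}$ the product topology. For a closed set
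$\K\subseteq\{-1,+1\}^{\X}$, let $\Cc(\K)$ be the space of real functions on
$\K$ that are determined by finitely many coordinates. By compactness, these
are exactly the continuous functions with finite range.

\begin{lemma}\label{lem:closed}
If $\K\subseteq\{-1,+1\}^{\X}$ is closed and $\VC(\K)\le d$, then $\Cc(\K)$
is spanned by the functions of a witnessed family.
\end{lemma}

\begin{proof}
We use induction on $d$, simultaneously for all domains. The case $d=-1$ is
the empty class, for which we take the empty family. Let $\K$ be nonempty,
and fix a well-order of $\X$.

For $x\in\X$, let $\K^x$ be the set of labelings $v$ of $\{z:z<x\}$ such
that both $v\cup\{(x,+1)\}$ and $v\cup\{(x,-1)\}$ extend to members of $\K$.
It is closed, being the intersection of the projections of two compact sets.
If $\K^x$ shatters $A$, then $\K$ shatters $A\cup\{x\}$. Thus
$\VC(\K^x)\le d-1$, and by induction there is a witnessed family
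$(a_{x,i},V_{x,i})_{i\in J_x}$ that spans $\Cc(\K^x)$.

Extend each $a_{x,i}$ arbitrarily to a function $\widetilde a_{x,i}$ on
$\{-1,+1\}^{\X}$ that is determined by finitely many coordinates smaller
than $x$. Define
\[
 u_{x,i}(g)=\one\{g(x)=+1\}\,\widetilde a_{x,i}(g),\qquad g\in\K.
\]
For every $v\in V_{x,i}$, choose two extensions of $v$ in $\K$ with opposite
labels at $x$, and let $W_{x,i}$ be the set of all these extensions. We also
add the constant function $1$, with any one member of $\K$ as its witness.

For $f\in\Cc(\K)$ determined by the coordinates $z\le x$, define
$\partial_xf\in\Cc(\K^x)$ by
\[
 \partial_xf(v)=f(v\cup\{(x,+1)\})-f(v\cup\{(x,-1)\}).
\]
We have $\partial_xu_{x,i}=a_{x,i}$, and $\partial_x$ annihilates every
function determined by the coordinates $z<x$. Conversely, suppose that
$\partial_xf=0$. Then $f$ factors through the projection of $\K$ onto the
coordinates $z<x$. A continuous surjection between compact Hausdorff spaces
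is a quotient map, so the factor is continuous. It has finite range, and
hence $f$ is determined by finitely many coordinates smaller than $x$.

We check \eqref{eq:witness}. A nonzero multiple of the constant function is
nonzero at its witness. For any other combination $f$ with nonzero
coefficients, let $x$ be the largest point such that some $u_{x,i}$ occurs.
Then $\partial_xf$ is the corresponding combination of the functions
$a_{x,i}$. It is nonzero at some $v\in V_{x,i}$ for an index $i$ that occurs.
So $f$ is nonzero at one of the two extensions of $v$ in $W_{x,i}$.

It remains to check that the family spans $\Cc(\K)$. Constants are in the
span. Let $f$ be determined by a nonempty finite set of coordinates with
largest element $x$, and use transfinite induction on $x$. Write
$\partial_xf=\sum_ic_ia_{x,i}$ as a finite sum. Then
$f-\sum_ic_iu_{x,i}$ is annihilated by $\partial_x$, so it is determined by
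finitely many coordinates smaller than $x$. It is therefore constant or
covered by the induction hypothesis.
\end{proof}

\begin{proof}[Proof of \Cref{thm:general}]
Let $\K$ be the closure of $\Hc$. It has the same restrictions to finite
sets, so $\VC(\K)=d$. Every $I_t$ belongs to $\Cc(\K)$ and thus has a finite
expansion in the family of \Cref{lem:closed}. Apply \Cref{lem:lists} with
$\G=\K$.
\end{proof}

\subsection{The scheme for online learnable classes}

\begin{proof}[Proof of \Cref{thm:main}]
We prove the version with $q$ labels. Let $\Hc\subseteq\Y^{\X}$ have DS
dimension $d\ge1$ and Littlestone dimension $\ell<\infty$, so that
$d\le\ell$. Take $\G$, $\rho$, and $b(\cdot)$ from \Cref{lem:basis}. By
property (i), $\G$ does not DS-shatter any set of $d+1$ points, so its DS
dimension is $d$.

For $g\in\G$, set
\[
 u_g=I_{b(g)},\qquad W_g=\{g\}.
\]
We claim that this family is witnessed. Given a nonempty finite
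$F\subseteq\G$ and nonzero coefficients $(c_g)_{g\in F}$, choose $g^*\in F$
of largest rank. If $g\in F\setminus\{g^*\}$ had $u_g(g^*)=1$, then property
(ii) would give $\rho(g^*)<\rho(g)$, contrary to the choice of $g^*$. Since
$u_{g^*}(g^*)=1$, we obtain
\[
 \sum_{g\in F}c_gu_g(g^*)=c_{g^*}\ne0,
\]
which is \eqref{eq:witness}.

By property (iii), we can choose sets $J(t)$ with $|J(t)|\le M^{\ell+1}$ for
all samples $t$ with $|t|\le d$. \Cref{lem:lists} shows that the lists
\eqref{eq:lists} satisfy \eqref{eq:cover} for every $h\in\Hc\subseteq\G$.
They are subsets of $\G$, so their DS dimension is at most $d$. Using
$d\le\ell$ and $2q(q-1)\le q^3$, we get
\[
 |\Lc(A)|\le q^dM^{\ell+1}
 \le\bigl(2q(q-1)(\ell+1)^3\bigr)^{\ell+1}
 \le\bigl(q(\ell+1)\bigr)^{3\ell+3}.
\]
For $q=2$, this is \eqref{eq:list-size}.

To obtain the scheme, fix an enumeration of each list. Given a realizable
sample $h|_P$, the compressor finds $A$ and $g$ as in \eqref{eq:cover}. It
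keeps the points of $A$ and sends the position of $g$ in $\Lc(A)$. The
reconstructor returns $g$ and never reads the labels of $A$.
\end{proof}

\begin{proof}[Proof of \Cref{cor:total}]
By \eqref{eq:list-size} and \eqref{eq:zrl}, every nonempty list $\Lc(A)$ has
a compression scheme with $k=O(d\log(2\ell))$ examples and no bits. Fix one
such scheme for each $A$, and fix a linear order on $\X$.

Given a sample $s$ realizable by $\Hc$, use \eqref{eq:cover} to choose
$A\subseteq\dom s$ with $|A|\le d$ such that $s$ is realizable by $\Lc(A)$.
Let $t\subseteq s$ be the compression of $s$ under the scheme for $\Lc(A)$.
Keep the examples of $s$ on $A\cup\dom t$. For each of them, in the fixed
order, send two bits recording whether it belongs to $A$ and whether it
belongs to $\dom t$. The reconstructor recovers $A$ and $t$, and applies the
reconstruction map of $\Lc(A)$ to $t$. The total size is at most $3(d+k)$.
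\end{proof}

{\small
\begin{thebibliography}{99}
\setlength{\itemsep}{0pt}

\bibitem{ARS02}
R.~P. Anstee, L.~R\'onyai, and A.~Sali.
Shattering news.
\emph{Graphs and Combinatorics}, 18:59--73, 2002.

\bibitem{Cai26}
Y.~Cai, V.~Gupta, Y.~Jiang, C.~Liaw, A.~Mehta, S.~Moran, G.~Velegkas,
D.~Wang, and M.~K. Warmuth.
Near-quadratic sample compression for all VC classes.
arXiv:2611.25011, 2026.

\bibitem{CF20}
H.~Chase and J.~Freitag.
Bounds in query learning.
In \emph{Conference on Learning Theory}, 2020. arXiv:1904.10122.

\bibitem{DS14}
A.~Daniely and S.~Shalev-Shwartz.
Optimal learners for multiclass problems.
In \emph{Conference on Learning Theory}, pages 287--316, 2014.

\bibitem{FW95}
S.~Floyd and M.~K. Warmuth.
Sample compression, learnability, and the Vapnik--Chervonenkis dimension.
\emph{Machine Learning}, 21:269--304, 1995.

\bibitem{FP83}
P.~Frankl and J.~Pach.
On the number of sets in a null $t$-design.
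\emph{European Journal of Combinatorics}, 4:21--23, 1983.

\bibitem{GGKM21}
B.~Ghazi, N.~Golowich, R.~Kumar, and P.~Manurangsi.
Sample-efficient proper PAC learning with approximate differential privacy.
In \emph{ACM Symposium on Theory of Computing}, 2021.

\bibitem{Hanneke16}
S.~Hanneke.
The optimal sample complexity of PAC learning.
\emph{Journal of Machine Learning Research}, 17(38):1--15, 2016.

\bibitem{HMMS26}
S.~Hanneke, Q.~Meng, S.~Moran, and A.~Shaeiri.
An optimal Sauer lemma over $k$-ary alphabets.
arXiv:2604.12952, 2026.

\bibitem{JL10}
H.~R. Johnson and M.~C. Laskowski.
Compression schemes, stable definable families, and o-minimal structures.
\emph{Discrete \& Computational Geometry}, 43:914--926, 2010.

\bibitem{Littlestone88}
N.~Littlestone.
Learning quickly when irrelevant attributes abound: A new linear-threshold
algorithm.
\emph{Machine Learning}, 2:285--318, 1988.

\bibitem{LW86}
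N.~Littlestone and M.~K. Warmuth.
Relating data compression and learnability.
Manuscript, 1986.

\bibitem{Lyu25}
X.~Lyu.
Private learning of Littlestone classes, revisited.
Preprint, 2025.

\bibitem{MQZ26}
M.~E. Mathiasen, J.~Qian, and N.~Zhivotovskiy.
An optimal agnostic PAC algorithm.
arXiv:2608.06363, 2026.

\bibitem{MW16}
S.~Moran and M.~K. Warmuth.
Labeled compression schemes for extremal classes.
In \emph{Algorithmic Learning Theory}, 2016. arXiv:1506.00165.

\bibitem{MY16}
S.~Moran and A.~Yehudayoff.
Sample compression schemes for VC classes.
\emph{Journal of the ACM}, 63(3), 2016.

\bibitem{Nobeling68}
G.~N\"obeling.
Verallgemeinerung eines Satzes von Herrn E.~Specker.
\emph{Inventiones Mathematicae}, 6:41--55, 1968.

\bibitem{Pabbaraju26}
C.~Pabbaraju.
The optimal sample complexity of multiclass and list learning.
arXiv:2604.24749, 2026.

\bibitem{Smolensky97}
R.~Smolensky.
Well-known bound for the VC-dimension made easy.
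\emph{Computational Complexity}, 6:299--300, 1997.

\bibitem{StableLD26}
Stable sample compression and recursive teaching at finite Littlestone
dimension.
arXiv:2612.25536, 2026.

\bibitem{Warmuth03}
M.~K. Warmuth.
Compressing to VC dimension many points.
In \emph{Conference on Learning Theory}, pages 743--744, 2003.

\bibitem{ZRL26}
J.~Zhou, H.~Rong, and C.~Lin.
Length-sensitive sample compression for finite VC classes.
arXiv:2612.25653, 2026.

\end{thebibliography}}

\end{document}
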